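# ACCELERATED CONSTRAINED MINIMIZATION BY CONIC SUBPROBLEMS WHEN THE HORIZONS ARE UNKNOWN

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study minimization over a known compact convex set under $m$ further inequality constraints. The objective and the constraint functions are assumed to become convex, with $L$-Lipschitz gradients, after collinear scalings of the variables. Each function may have its own scaling. The scalings are unknown, and their horizons avoid the set. We give a method whose subproblems minimize conic functions over the set. From an $\varepsilon$-feasible start it finds an $\varepsilon$-feasible, $\varepsilon$-optimal point with $O\big((m+1)^2(1+\sqrt{LR^2/\varepsilon})\log^5\Lambda\big)$ evaluations of functions and gradients, in any dimension. Here $R$ bounds the diameters of the scaled sets. The number $\Lambda$ is a known bound for $m$, $1/\varepsilon$ and the magnitudes of the data, including the distortion of the scalings. For fixed $m$ this is the optimal rate of smooth convex minimization, up to logarithms. The theorem extends to Hölder continuous gradients and to smooth convex–concave ratios with unknown denominators.

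## §1. Introduction

We are concerned with the problem

$$
\text{(NP)}\qquad \text{Minimize } f(x)\quad\text{subject to}\quad e_i(x)\ge 0,\ \ i=1,\dots,m,\qquad x\in X .
$$

The set $X\subset\mathbb R^n$ is compact, convex and explicitly known. It carries any number of linear equations and inequalities. The functions $f,e_i$ are available only through their values and gradients on $X$.

Davidon [2] proposed to model a function by a quadratic in the *collinearly scaled* variable

$$
w=S(x)=\frac{x}{1+b^Tx}.
$$

Such a model is called conic, and the hyperplane $1+b^Tx=0$ is its horizon. Sorensen [15] proved local superlinear convergence of a method of this kind. Gourgeon and Nocedal [4] obtained finite termination on conic functions. Sun [16] brought the model to constrained problems, minimizing it under linearized constraints with $b$ fitted to earlier function values. His convergence theorem concerns accumulation at a Kuhn–Tucker point and gives no rate. A trust region method for constrained problems is given in [17].

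The motive for these methods is that a problem which is far from quadratic may be well behaved in suitably scaled variables. This raises a global question. *If good collinear scalings exist, can a constrained problem be solved at the rate they promise, although they are not known?*

We show that it can, up to logarithms, when $m$ is fixed. Suppose that each of $f,-e_1,\dots,-e_m$ has the form $g_i\circ S_i$. Here $g_i$ is convex on $\mathbb R^n$ with $L$-Lipschitz gradient, and $S_i$ is a collinear scaling whose denominator is positive on $X$. Then, from an $\varepsilon$-feasible start,

$$
O\Big((m+1)^2\big(1+\sqrt{LR^2/\varepsilon}\,\big)\log^5\Lambda\Big) \tag{1.1}
$$

evaluations suffice, where $R$ bounds the diameters of the sets $S_i(X)$. The sizes of the vectors $b_i$ and the closeness of the horizons to $X$ enter only through $\Lambda$, which is specified in Assumption 4.1. No constraint qualification or bound on multipliers is needed.

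Theorem 4.4 is more general. It allows Hölder continuous gradients, and it allows an unknown denominator in each function. Dinkelbach's method [3] for fractional programs, by contrast, evaluates numerator and denominator separately.

The closest earlier bounds treat such functions as members of larger classes. Nesterov's method for quasiconvex functions [10] is not accelerated. For $m=0$ the objective is quasar-convex with parameter $\gamma=(1+b^Tx^*)/\max_X(1+b^Tx)$, where $x^*$ is a minimizer. Accelerated methods for that class are due to Hinder, Sidford and Sohoni [6] and, over a convex set, to Martínez-Rubio [8]. Projective maps lead to a related class in [7].

The bounds in [6, 8] are proportional to $\gamma^{-1}$ and use the smoothness constant in the original variables. Both quantities can be powers of $\Lambda$. For example, let $f(x)=\frac12|S(x)-w^*|^2$ with $|w^*|=1$ and $b^Tw^*=0$. Then $L=1$, while $\nabla^2f(0)$ has the eigenvalues $1\pm|b|$. In (1.1) this polynomial dependence becomes logarithmic. We know of no earlier accelerated bound with this property under constraints, even for one unknown horizon and a polyhedron $X$.

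Several ingredients are borrowed:

- The outer iteration follows Nemirovski's orthogonality argument [9].
- The inner iteration is a form of Shor's space dilation [14], close to the second-order perceptron [1] and the subgradient ellipsoid method [13].
- The choice between objective and constraint gradients is Polyak's [12].
- Hölder continuity is treated as in [11].

The main new point is that the horizons need not be estimated. In homogeneous coordinates, the gradients seen during an unproductive iteration lie near a subspace of dimension $O(m)$ that contains all the horizons. Space dilation removes such a subspace at a cost logarithmic in $\Lambda$, and what remains is small enough for acceleration.

Section 2 constructs the search direction, Section 3 states the algorithm, and Section 4 proves the rate.

We write $f_0=f$ and $f_i=-e_i$. A point $x\in X$ is *$\varepsilon$-feasible* if $f_i(x)\le\varepsilon$ for $i=1,\dots,m$. The Euclidean norm is $|\cdot|$, and $|Z|_M^2=Z^TMZ$. We put $t_\pm=\max(\pm t,0)$. Vectors in $\mathbb R^{n+1}$ are written as pairs $(v,t)$.

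## §2. Construction of the Search Direction

The construction takes place in the closed convex cone

$$
K=\{t(y,1):\ t\ge0,\ y\in X\}.
$$

Its data are a point $x\in X$, a subspace $V\subset\mathbb R^{n+1}$, a number $\Omega\ge2$ and an integer $T\ge 1$. Let $\Pi$ be the orthogonal projector onto $V$, and set

$$
\alpha=\frac1{2\sqrt T},\qquad \theta_0=0,\qquad M_0=I-\Pi+\Omega^{-2}\Pi .
$$

For $j=0,\dots,T-1$, let $Z_j$ solve

$$
\text{(CCP)}\qquad \text{Minimize }\ \Psi_j(Z)=\theta_j^TZ+\tfrac12|Z|_{M_j}^2\quad\text{subject to } Z\in K .
$$

If $Z_j\neq0$, define $y_j\in X$ by $Z_j=t(y_j,1)$. If $Z_j=0$, put $y_j=x$.

Take $i(j)=0$ if $y_j$ is $\varepsilon$-feasible. Otherwise take any $i(j)\ge1$ with $f_{i(j)}(y_j)>\varepsilon$. If $\nabla f_{i(j)}(y_j)=0$, the whole computation stops and returns $y_j$. Otherwise let $\xi_j$ be the positive multiple of

$$
\big(\nabla f_{i(j)}(y_j),\ -y_j^T\nabla f_{i(j)}(y_j)\big)
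$$

that has unit length in the metric $M_j^{-1}$. Thus

$$
\xi_j^TM_j^{-1}\xi_j=1,\qquad \xi_j^TZ_j=0. \tag{2.1}
$$

Then update

$$
\theta_{j+1}=\theta_j+\xi_j,\qquad M_{j+1}=M_j+\alpha\,\xi_j\xi_j^T . \tag{2.2}
$$

After these $T$ steps, let $Z^+$ minimize $\theta_T^TZ+\frac12|Z|_{M_0}^2$ over the cone

$$
C=\{Z\in K:\ \xi_j^TZ\le0,\ j=0,\dots,T-1\}.
$$

The *search direction* is $s=(I-\Pi)Z^+$.

**Remark 2.1.** CCP always has a unique solution, and it is a quadratic program when $X$ is a polyhedron. Minimizing first over $t$ shows that $y_j$ minimizes

$$
c(y)=\frac{|(y,1)|_{M_j}^2}{(\theta_j^T(y,1))^2}\qquad\text{over }\{y\in X:\ \theta_j^T(y,1)<0\},
$$

whenever this set is nonempty. For a point $y'$ of the set, write $\theta_j^T(y'+d,1)=\theta_j^T(y',1)(1+b^Td)$. Then $c(y'+d)$ is a strictly convex quadratic function of $d/(1+b^Td)$. So CCP is a conic subproblem of the type used in [16]. Its horizon is a sum of earlier tangent hyperplanes, and $c$ does not interpolate $f$.

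The next three lemmas use only (2.1) and (2.2).

**Lemma 2.2.** *For $Z\in K$ put $\omega(Z)=|Z|_{M_0}+\sum_j(\xi_j^TZ)_+$. Then*

$$
\max_j|\xi_j^TZ|\le2\,\omega(Z),\qquad \sum_j(\xi_j^TZ)_-\le4\sqrt T\,\omega(Z).
$$

*Proof.* By homogeneity we may assume $\omega(Z)=\sqrt T$. Define $\Psi_T$ and $Z_T$ by CCP as well. For every $Z'\in K$,

$$
\Psi_j(Z')\ge\Psi_j(Z_j)+\tfrac12|Z'-Z_j|_{M_j}^2, \tag{2.3}
$$

and (2.1) gives $|\xi_j^TZ'|\le|Z'-Z_j|_{M_j}$. Hence

$$
\Psi_{j+1}(Z')\ge\Psi_j(Z')+\xi_j^TZ'\ge\Psi_j(Z_j)-\tfrac12 .
$$

Since $\Psi_0(Z_0)=0$, it follows that $\Psi_j(Z_j)\ge-j/2$.

Put $t_j=\xi_j^TZ$ and $\rho_j=|Z-Z_j|_{M_j}$, so that $|t_j|\le\rho_j$. By (2.3),

$$
\rho_j^2\le|Z|_{M_0}^2+j+\sum_{l<j}(2t_l+\alpha t_l^2).
$$

Suppose that $|t_l|\le2\sqrt T$ for all $l<j$. Then $\alpha t_l^2\le|t_l|$, so $2t_l+\alpha t_l^2\le3(t_l)_+-(t_l)_-$. Also

$$
|Z|_{M_0}^2+3\sum_l(t_l)_+\le3\sqrt T\,\omega(Z)=3T.
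$$

Therefore

$$
\rho_j^2\le4T-\sum_{l<j}(t_l)_- .
$$

By induction this holds for all $j\le T$. It gives $|t_j|\le2\sqrt T$, and at $j=T$ it gives $\sum_l(t_l)_-\le4T$. ∎

**Lemma 2.3.** *The direction $s$ is orthogonal to $V$, it satisfies $|s|\le4\sqrt T$, and*

$$
s^TZ\ge-\theta_T^TZ-4\sqrt T\,|Z|/\Omega\qquad\text{for all }Z\in C .
$$

*Proof.* The optimality conditions on the cone $C$ are

$$
\theta_T^TZ^+=-|Z^+|_{M_0}^2,\qquad(\theta_T+M_0Z^+)^TZ\ge0\quad(Z\in C).
$$

Since $Z^+\in C$, we have $\omega(Z^+)=|Z^+|_{M_0}$. Lemma 2.2 and the first condition give $|Z^+|_{M_0}\le4\sqrt T$. Now

$$
|Z^+|_{M_0}^2=|s|^2+\Omega^{-2}|\Pi Z^+|^2,\qquad M_0Z^+=s+\Omega^{-2}\Pi Z^+.
$$

Thus $|s|\le4\sqrt T$ and $|M_0Z^+-s|\le4\sqrt T/\Omega$. The second condition completes the proof. ∎

The next lemma says that the vectors $\xi_j$ cannot all stay near a subspace of small dimension.

**Lemma 2.4.** *Suppose that $120(m+3)\ln\Omega\le\sqrt T\le\Omega$ and that $|\xi_j|\le\Omega$ for all $j$. If $U\supset V$ is a subspace of dimension at most $3(m+3)$, then*

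$$
\sum_j\operatorname{dist}(\xi_j,U)^2\ge T/2 .
$$

*Proof.* Let $\tilde\xi_j=M_0^{-1/2}\xi_j$ and $A=I+\alpha\sum_j\tilde\xi_j\tilde\xi_j^T$. By (2.1) and (2.2), $\det A=(1+\alpha)^T$.

Since $A$ is positive definite, its determinant is at most the product of the determinants of its diagonal blocks on $U$ and $U^\perp$. We have $|\tilde\xi_j|\le\Omega^2$, so the eigenvalues of the first block are at most $1+\alpha T\Omega^4\le\Omega^5$. Since $U\supset V$, the vectors $\tilde\xi_j$ and $\xi_j$ have the same component in $U^\perp$. So the determinant of the second block is at most $\exp\big(\alpha\sum_j\operatorname{dist}(\xi_j,U)^2\big)$. Consequently

$$
\tfrac34\alpha T\le T\ln(1+\alpha)\le15(m+3)\ln\Omega+\alpha\sum_j\operatorname{dist}(\xi_j,U)^2 .
$$

The first term on the right is at most $\sqrt T/8=\alpha T/4$. ∎

## §3. Algorithm

**Algorithm 3.1.** The input consists of a tolerance $\varepsilon>0$, an $\varepsilon$-feasible point $a$, an integer $N\ge1$ and a number $\Lambda\ge\max(10,m+3)$.

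Step 1. Set $\Omega=N\Lambda^{11}$, $T=\lceil120(m+3)\ln\Omega\rceil^2$, $x_0=a$, $z_0=0\in\mathbb R^{n+1}$ and $k=0$.

Step 2. Let $V_k=\operatorname{span}\{(0,1),\,(a,1),\,(x_k,1),\,z_k\}$.

Step 3. Apply the construction of §2 with $x=x_k$ and $V=V_k$. This gives points $y_0,\dots,y_{T-1}$ and a direction $s_k$.

Step 4. Among $x_k$ and those $y_j$ that are $\varepsilon$-feasible, let $x_{k+1}$ be a point with the least value of $f$.

Step 5. Set $z_{k+1}=z_k+s_k$ and increase $k$ by one. If $k<N$, go to Step 2. Otherwise return $x_N$.

**Remark 3.2.** (a) The algorithm evaluates the functions at no more than $NT+1$ points, all in $X$, and needs at most one gradient at each. It solves at most $N(T+1)$ subproblems. We count evaluations and assume that the subproblems are solved exactly.

(b) Since $\Omega\ge10^{11}$ and $m+3\le\Omega^{1/11}$, we have $\sqrt T\le\Omega$. Thus $T$ meets the requirement of Lemma 2.4. The constants are chosen for the proof and are not intended for computation.

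(c) The objective is used only through comparisons of its values and the direction of its gradient. The iterates are therefore unchanged if $f$ is replaced by $\varphi\circ f$ with $\varphi'>0$. For other work on acceleration with comparisons, see [18].

## §4. Global Convergence

Let $x^*$ be any feasible point of (NP), for instance a solution.

**Assumption 4.1.** For $i=0,\dots,m$ there are a vector $b_i$ and differentiable functions $g_i,p_i$ on $\mathbb R^n$ with the following properties. Write $\ell_i(x)=1+b_i^Tx$ and $S_i(x)=x/\ell_i(x)$.

(a) On a neighbourhood of $X$ we have $\ell_i>0$, $p_i\circ S_i>0$ and $f_i=(g_i/p_i)\circ S_i$. The fraction is normalized by $p_i(S_i(x^*))=1$.

(b) There are $L>0$ and $\nu\in[0,1]$ such that, for every $i$ and every $c\in f_i(X)$, the function $G=g_i-cp_i$ is convex on $\mathbb R^n$ and

$$
|\nabla G(w)-\nabla G(w')|\le L|w-w'|^\nu\qquad(w,w'\in\mathbb R^n).
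$$

(c) The number $\Lambda$ bounds $L$ and $1/\varepsilon$. For all $i$, all $x\in X$ and $w=S_i(x)$, it also bounds

$$
|x|,\quad |b_i|,\quad 1/\ell_i(x),\quad |f_i(x)|,\quad p_i(w),\quad 1/p_i(w),\quad|\nabla g_i(w)|,\quad|\nabla p_i(w)|.
$$

With $p_i\equiv1$, this is the class of collinearly scaled convex functions described in §1. With $b_i=0$, it includes ratios of a nonnegative smooth convex function to a smooth concave function that is positive on $X$, shifted by any constant. The algorithm knows none of $b_i,g_i,p_i$.

For $u\in X$ and $\delta>0$ define

$$
\hat u=\frac{(u,1)}{\min_l\ell_l(u)}\in K,\qquad
P_i(u)=\frac{\ell_i(u)\,p_i(S_i(u))}{\min_l\ell_l(u)},\qquad
L_\delta=L^{\frac2{1+\nu}}\,\delta^{-\frac{1-\nu}{1+\nu}} .
$$

Assumption 4.1 gives

$$
|\hat u|\le2\Lambda^2,\qquad|S_i(u)|\le\Lambda^2,\qquad\Lambda^{-1}\le P_i(u)\le2\Lambda^4,\qquad P_i(x^*)\ge1. \tag{4.1}
$$

**Lemma 4.2.** *Fix $i$ and $y\in X$. Put $w=S_i(y)$, $G=g_i-f_i(y)p_i$ and*

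$$
\gamma=(\nabla G(w),0)-\big(w^T\nabla G(w)\big)(b_i,1).
$$

*Then $\gamma$ is a positive multiple of $(\nabla f_i(y),-y^T\nabla f_i(y))$, and $|\gamma|\le\Lambda^6$. For each $u\in X$ there is a number $D\ge0$ such that*

$$
\gamma^T\hat u\le P_i(u)\big(f_i(u)-f_i(y)\big)-D, \tag{4.2}
$$

$$
|\nabla G(w)-\nabla G(S_i(u))|^2\le2L_\delta(D+\delta)\qquad\text{for all }\delta>0. \tag{4.3}
$$

*Proof.* We have $G(w)=0$ and $\nabla G(w)=p_i(w)\nabla(g_i/p_i)(w)$. The Jacobian of $S_i$ at $y$ is $(I-wb_i^T)/\ell_i(y)$. Hence

$$
\ell_i(y)p_i(w)\nabla f_i(y)=\nabla G(w)-\big(w^T\nabla G(w)\big)b_i .
$$

The scalar product of the right side with $y=\ell_i(y)w$ equals $w^T\nabla G(w)$. This proves the first assertion. Since $|\nabla G(w)|\le2\Lambda^2$, we get $|\gamma|\le2\Lambda^2(1+2\Lambda^3)\le\Lambda^6$.

Let $w'=S_i(u)$ and $D=G(w')-\nabla G(w)^T(w'-w)$. Convexity gives $D\ge0$. Moreover

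$$
\gamma^T(u,1)=\ell_i(u)\nabla G(w)^T(w'-w)=\ell_i(u)\big[p_i(w')(f_i(u)-f_i(y))-D\big].
$$

Dividing by $\min_l\ell_l(u)\le\ell_i(u)$ yields (4.2).

For a step of length $r$, the remainder in the linear expansion of $G$ is at most $Lr^{1+\nu}/(1+\nu)$. By Young's inequality this is at most $\frac12L_\delta r^2+\delta$. The convex function $H(v)=G(v)-\nabla G(w)^Tv$ has the same remainders and is minimized at $w$. Therefore

$$
H(w)\le H\big(w'-\nabla H(w')/L_\delta\big)\le H(w')-\frac{|\nabla H(w')|^2}{2L_\delta}+\delta .
$$

Since $H(w')-H(w)=D$, this is (4.3). ∎

Within one iteration of Algorithm 3.1, let $G_j$ and $\gamma_j$ be the objects of Lemma 4.2 for the index $i(j)$ and the point $y_j$. The next lemma shows that an iteration which makes little progress produces a good direction.

**Lemma 4.3.** *Consider iteration $k$. Suppose that $Z^*\in K$, $|Z^*|\le4\Lambda^2$, and that there are numbers $d_j\ge\varepsilon$ with*

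$$
\gamma_j^TZ^*\le-d_j\qquad(j=0,\dots,T-1). \tag{4.4}
$$

*Then $s_k^TZ^*\ge-16\sqrt T\Lambda^2/\Omega$. Suppose in addition that $1/N\le\eta\le1$ and*

$$
P_{i(j)}(x_k)\big(f_{i(j)}(x_k)-f_{i(j)}(y_j)\big)\le2\eta d_j\qquad(j=0,\dots,T-1). \tag{4.5}
$$

*Then, with $\delta=\eta\varepsilon$,*

$$
s_k^TZ^*\ge\sqrt{\frac{T\varepsilon}{56\,\eta L_\delta}}-\frac{16\sqrt T\Lambda^2}{\Omega}.
$$

*Proof.* Write $\xi_j=\sigma_j\gamma_j/d_j$ with $\sigma_j>0$, and put $\sigma=\sum_j\sigma_j$. By (4.4), $\xi_j^TZ^*\le-\sigma_j$. So $Z^*\in C$, and Lemma 2.3 gives

$$
s_k^TZ^*\ge\sigma-16\sqrt T\Lambda^2/\Omega. \tag{4.6}
$$

This proves the first assertion. It remains to bound $\sigma$ from below under (4.5).

Lemma 2.2, applied to $Z^*$, gives $\sigma_j\le2|Z^*|_{M_0}\le8\Lambda^2$. Hence

$$
\sigma\le8\Lambda^2T,\qquad|\xi_j|\le8\Lambda^9\le\Omega .
$$

Let $D_j$ be the number $D$ of Lemma 4.2 for $u=x_k$. By (4.2) and (4.5),

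$$
\xi_j^T\hat x_k\le2\eta\sigma_j-\sigma_jD_j/d_j. \tag{4.7}
$$

Since $\hat x_k\in V_k$, we have $|\hat x_k|_{M_0}\le2\Lambda^2/\Omega$. Thus $\omega(\hat x_k)\le2\eta\sigma+2\Lambda^2/\Omega$. Applying Lemma 2.2 to $\hat x_k$ and using (4.7) again, we obtain

$$
\sigma_jD_j/d_j\le2\eta\sigma_j+2\omega(\hat x_k)\le6\eta\sigma+4\Lambda^2/\Omega. \tag{4.8}
$$

Let $U$ be spanned by $V_k$ and the vectors

$$
(b_i,1),\qquad(\nabla g_i(S_i(x_k)),0),\qquad(\nabla p_i(S_i(x_k)),0),\qquad i=0,\dots,m .
$$

Its dimension is at most $3m+7$. With $i=i(j)$, the vector $\gamma_j$ differs from an element of $U$ by

$$
\big(\nabla G_j(S_i(y_j))-\nabla G_j(S_i(x_k)),\,0\big).
$$

By (4.3), (4.8) and $d_j\ge\varepsilon$,

$$
\operatorname{dist}(\xi_j,U)^2\le\frac{\sigma_j^2}{d_j^2}\,2L_\delta(D_j+\eta\varepsilon)
\le\frac{2L_\delta\sigma_j}{\varepsilon}\Big(7\eta\sigma+\frac{4\Lambda^2}{\Omega}\Big).
$$

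We sum over $j$ and apply Lemma 2.4:

$$
\frac T2\le\frac{14\,\eta L_\delta\sigma^2}{\varepsilon}+\frac{64\,L_\delta\Lambda^4T}{\varepsilon\,\Omega}.
$$

Since $L\le\Lambda$ and $\delta\ge1/(N\Lambda)$, we have $L_\delta\le N\Lambda^3$. So the last term is at most $64T/\Lambda^3\le T/4$. It follows that $\sigma^2\ge T\varepsilon/(56\eta L_\delta)$, and (4.6) completes the proof. ∎

We can now prove the main theorem. The weight $P_0(x_k)$ in (4.5) may be as large as a power of $\Lambda$. To avoid paying for it, the proof compares the iterates both with $x^*$ and with a later iterate of similar weight.

**Theorem 4.4.** *Let Assumption 4.1 hold, let $a$ be $\varepsilon$-feasible, and let $R\ge1/\Lambda$. Suppose that one of the following holds:*

(a) *$|S_i(x)-S_i(a)|\le R$ for all $x\in X$ and all $i$. In this case put $J=9\ln\Lambda$.*

(b) *$b_0=\dots=b_m$, $p_0\equiv1$ and $|S_0(x^*)-S_0(a)|\le R$. In this case put $J=1$.*

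*Put $\chi=LR^{1+\nu}/\varepsilon$. If*

$$
N\ge2^{18}J^2\big(1+\chi^{2/(1+3\nu)}\big)\ln\Lambda, \tag{4.9}
$$

*then Algorithm 3.1 returns an $\varepsilon$-feasible point $x$ with $f(x)\le f(x^*)+\varepsilon$.*

*Proof.* Suppose that the computation stops at a point $y$ with $\nabla f_i(y)=0$. Then $\gamma=0$, and (4.2) gives $f_i(y)\le f_i(x^*)$. Since $x^*$ is feasible, this forces $i=0$, so $y$ has the required properties.

Otherwise all the points $x_k$ are $\varepsilon$-feasible, and the values $c_k=f(x_k)$ do not increase. Assume for a contradiction that $c_N>f(x^*)+\varepsilon$.

*Choice of a comparison vector.* Consider case (a). By (4.1), the values of $P_0$ are covered by at most $2+5\log_2\Lambda\le J$ intervals of the form $[\kappa,2\kappa)$. Choose $\kappa$ so that $P_0(x_k)\in[\kappa,2\kappa)$ for at least $N/J$ of the indices $k=0,\dots,N$. Let $\bar k$ be the last of these indices, and put $u=x_{\bar k}$.

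In case (b) we have $P_0\equiv1$, and we put $\kappa=1$, $\bar k=N$ and $u=x^*$.

In both cases $u$ is $\varepsilon$-feasible, $P_0(u)\ge\kappa$ and $f(u)\le c_{\bar k}$. At least $N/J-1$ indices $k<\bar k$ satisfy $P_0(x_k)<2\kappa$. Define

$$
Z^*=\hat x^*+\hat u,\qquad\Delta_k=\varepsilon+\kappa\big(c_k-f(u)\big)\quad(0\le k\le\bar k).
$$

Then $Z^*\in K$ and $|Z^*|\le4\Lambda^2$. Since $\kappa\le2\Lambda^4$ and $|f|\le\Lambda$,

$$
\varepsilon\le\Delta_{\bar k}\le\dots\le\Delta_0\le\Lambda^7\varepsilon. \tag{4.10}
$$

*Condition (4.4) holds in every iteration $k<\bar k$.* We add the inequalities (4.2) for $x^*$ and for $u$.

If $i=i(j)\ge1$, then $f_i(y_j)>\varepsilon$, $f_i(x^*)\le0$ and $f_i(u)\le\varepsilon$. So (4.4) holds with $d_j=\varepsilon$.

If $i(j)=0$, then $f(y_j)\ge c_{k+1}$ by Step 4. Hence

$$
\gamma_j^TZ^*\le-\varepsilon-\kappa\big(c_{k+1}-f(u)\big),
$$

and (4.4) holds with $d_j=\Delta_{k+1}$.

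*Condition (4.5) holds in many iterations.* Put $\eta=64J\ln\Lambda/N$ and $\delta=\eta\varepsilon$. By (4.9), $1/N\le\eta\le1$. Call an index $k<\bar k$ *good* if

$$
P_0(x_k)<2\kappa\qquad\text{and}\qquad\Delta_k\le(1+\eta)\Delta_{k+1}.
$$

By (4.10), the second inequality fails for at most $7\ln\Lambda/\ln(1+\eta)\le14\ln\Lambda/\eta\le N/(4J)$ indices. Since $N\ge4J$, at least $N/(2J)$ indices are good.

Let $k$ be good. If $i(j)\ge1$, the left side of (4.5) is negative. If $i(j)=0$, it is at most

$$
2\kappa(c_k-c_{k+1})=2(\Delta_k-\Delta_{k+1})\le2\eta d_j .
$$

So (4.5) holds for every good $k$.

*Conclusion.* We sum the bounds of Lemma 4.3 over $k<\bar k$ and use $\Omega=N\Lambda^{11}$:

$$
z_{\bar k}^TZ^*\ge\frac N{2J}\sqrt{\frac{T\varepsilon}{56\,\eta L_\delta}}-16\sqrt T\Lambda^{-9}. \tag{4.11}
$$

On the other hand, $s_k$ is orthogonal to $z_k$, so $|z_{\bar k}|\le4\sqrt{TN}$. Each $s_k$, and hence $z_{\bar k}$, is orthogonal to $E=\operatorname{span}\{(0,1),(a,1)\}$. The first $n$ coordinates of $\hat u$ form the vector $S_i(u)$ for some $i$, and $(S_i(a),t)\in E$ for every $t$. Thus $\operatorname{dist}(\hat u,E)\le R$. The same holds for $\hat x^*$, so

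$$
z_{\bar k}^TZ^*\le8R\sqrt{TN}.
$$

The term subtracted in (4.11) is at most $4R\sqrt{TN}$. Comparing the two bounds gives

$$
N\le180^2J^2R^2\,\frac{\eta L_\delta}{\varepsilon}=180^2J^2\chi^{\frac2{1+\nu}}\eta^{\frac{2\nu}{1+\nu}} .
$$

We substitute the value of $\eta$ and solve for $N$:

$$
N\le(180J)^{\frac{2+2\nu}{1+3\nu}}(64J\ln\Lambda)^{\frac{2\nu}{1+3\nu}}\chi^{\frac2{1+3\nu}}
\le8\cdot180^2J^2\sqrt{\ln\Lambda}\;\chi^{\frac2{1+3\nu}} .
$$

Since $8\cdot180^2<2^{18}$, this contradicts (4.9). ∎

By (4.1) we may always take $R\le2\Lambda^2$. The least $N$ allowed by (4.9) then has $\log N=O(\log\Lambda)$, and the number of evaluations is

$$
O\Big((m+1)^2\Big[1+\big(LR^{1+\nu}/\varepsilon\big)^{\frac2{1+3\nu}}\Big]\log^q\Lambda\Big), \tag{4.12}
$$

with $q=5$ in case (a) and $q=3$ in case (b). The constant is absolute. For $\nu=1$, case (a) is (1.1).

The exponent $2/(1+3\nu)$ cannot be lowered. For $0<\nu\le1$, every deterministic first-order method needs $\Omega(\chi^{2/(1+3\nu)})$ evaluations in the worst case to minimize a convex function with $(L,\nu)$-Hölder gradient over a Euclidean ball of radius $R$, when the dimension is large [5]. That is the special case $m=0$, $b_0=0$, $p_0\equiv1$. We do not claim that the factor $(m+1)^2$ or the power $q$ is best possible.

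Our last theorem removes the need for an $\varepsilon$-feasible start and treats strongly convex objectives.

**Theorem 4.5.** *Let Assumption 4.1 hold, with $x^*$ a solution of* (NP).

(a) *Let $R\ge1/\Lambda$ bound the diameters of all the sets $S_i(X)$. From an arbitrary point of $X$, a sequence of $m+1$ runs of Algorithm 3.1 gives an $\varepsilon$-feasible point $x$ with $f(x)\le f(x^*)+\varepsilon$. Each run obeys the bound (4.12) with $q=5$.*

(b) *Let $m=0$, $p_0\equiv1$ and $\nu=1$, and let $g_0$ be $\mu$-strongly convex with $\mu\ge1/\Lambda$. Then repeated runs give a point $x\in X$ with $f(x)\le f(x^*)+\varepsilon$ after $O(\sqrt{L/\mu}\,\log^4\Lambda)$ evaluations.*

*Proof.* In both parts, each run starts at the output of the preceding one.

(a) For $r=1,\dots,m$, run the algorithm with objective $f_r$ and constraints $f_1,\dots,f_{r-1}\le0$. The point $x^*$ is feasible for this problem, and $f_r(x^*)\le0$. By Theorem 4.4(a) and induction, the output satisfies $f_1,\dots,f_r\le\varepsilon$. The last run is made on (NP) itself.

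(b) The set $S_0(X)$ is convex, and $S_0(x^*)$ minimizes $g_0$ on it. Suppose that $f(a)-f(x^*)\le\Delta$ with $\Delta\ge2\varepsilon$. Strong convexity gives $|S_0(a)-S_0(x^*)|\le R$, where $R=\sqrt{2\Delta/\mu}\ge1/\Lambda$.

Apply Theorem 4.4(b) with tolerance $\Delta/2$, so that $\chi=4L/\mu$. One run halves $\Delta$ and takes $O(\sqrt{L/\mu}\,\log^3\Lambda)$ evaluations. The initial gap is at most $2\Lambda$ and $\varepsilon\ge1/\Lambda$, so $O(\log\Lambda)$ runs suffice. ∎

## References

[1] N. Cesa-Bianchi, A. Conconi, C. Gentile, A second-order perceptron algorithm, *SIAM J. Comput.*, **34** (2005), 640–668.

[2] W.C. Davidon, Conic approximations and collinear scalings for optimizers, *SIAM J. Numer. Anal.*, **17** (1980), 268–281.

[3] W. Dinkelbach, On nonlinear fractional programming, *Management Sci.*, **13** (1967), 492–498.

[4] H. Gourgeon, J. Nocedal, A conic algorithm for optimization, *SIAM J. Sci. Stat. Comput.*, **6** (1985).

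[5] C. Guzmán, A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, *J. Complexity*, **31** (2015), 1–14.

[6] O. Hinder, A. Sidford, N. Sohoni, Near-optimal methods for minimizing star-convex functions and beyond, *Conference on Learning Theory*, 2020.

[7] D. Martínez-Rubio, Global Riemannian acceleration in hyperbolic and spherical spaces, *Algorithmic Learning Theory*, 2022.

[8] D. Martínez-Rubio, Smooth quasar-convex optimization with constraints, preprint, 2025.

[9] A. Nemirovski, Orth-method for smooth convex optimization, *Izv. Akad. Nauk SSSR, Tekhn. Kibernet.*, no. 2 (1982).

[10] Yu. Nesterov, Minimization methods for nonsmooth convex and quasiconvex functions, *Matekon*, 1984.

[11] Yu. Nesterov, Universal gradient methods for convex optimization problems, *Math. Program.*, **152** (2015), 381–404.

[12] B.T. Polyak, A general method of solving extremum problems, *Soviet Math. Dokl.*, **8** (1967), 593–597.

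[13] A. Rodomanov, Yu. Nesterov, Subgradient ellipsoid method for nonsmooth convex problems, *Math. Program.*, **199** (2023).

[14] N.Z. Shor, Utilization of the operation of space dilatation in the minimization of convex functions, *Cybernetics*, **6** (1970).

[15] D.C. Sorensen, The Q-superlinear convergence of a collinear scaling algorithm for unconstrained optimization, *SIAM J. Numer. Anal.*, **17** (1980), 84–114.

[16] Sun Lin-ping, A globally convergent method of constrained minimization by solving subproblems of the conic model (received 1986).

[17] W. Sun, Y. Yuan, A conic trust-region method for nonlinearly constrained optimization, *Ann. Oper. Res.*, **103** (2001), 175–191.

[18] A few accelerated results when the oracle can only compare function values, arXiv:2612.48260.
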